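# Hotelling Games with Known and Hidden Line Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fault-prone Hotelling game, $n$ servers choose points on a segment, which is then disconnected at the points of a Poisson process. Cohen and Peleg showed that for $n\ge3$ and a positive fault rate, a pure Nash equilibrium exists exactly when the rate is at least about $0.588n$. We ask what happens when the servers know where some of the faults are.

If all faults are known and their rate is $\kappa$, the linear threshold gives way to two others. With high probability as $n\to\infty$, a pure equilibrium exists for $\kappa\ll\sqrt n$, does not exist for $\sqrt n\ll\kappa\ll n^2$, and exists again for $\kappa\gg n^2$. We compute the limiting probability at both transitions. In this setting a $4/3$-approximate equilibrium always exists, and the factor $4/3$ is asymptotically optimal for $\sqrt n\ll\kappa\le n^{4/3}$.

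If there are also hidden faults, we find the sharp threshold for their rate when $\kappa\ll\sqrt n$ and when $\sqrt n\ll\kappa=n^{t+o(1)}$ with $t<2$. It is about $0.588n$ in the first range, and jumps to about $0.715n$ for $\sqrt n\ll\kappa\ll n$.

## 1 Introduction

**Background and Motivation.** In the location game of Hotelling [9], $n$ servers pick points of $[0,1]$, and each of a uniform continuum of clients goes to the nearest server. Eaton and Lipsey [6] described its pure equilibria, which exist for every $n\ne3$. Cohen and Peleg [4] added *line faults*, namely, points that clients cannot cross, scattered according to a Poisson process of rate $\lambda>0$. They proved that for $n\ge3$ an equilibrium exists if and only if $\lambda$ is at least a threshold of the form $\alpha_0n+O(1)$, where $\alpha_0\approx0.58813$. In this sense frequent faults stabilize the game.

Two things happen at once in that model: the line is broken, and the servers do not know where. Yet many obstacles, such as rivers, railways and borders, can be seen before a shop is opened. This raises the question of whether stability comes from the faults or from the uncertainty about them. To answer it, we let faults be of two kinds. *Known* faults are revealed before the servers choose their locations, and *hidden* faults occur afterwards. The existence of an equilibrium then becomes a random event, determined by the known faults.

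At the linear rates considered in [4], the two kinds turn out to have opposite effects. Take a rate of $\tau n$, for any constant $\tau>\alpha_0$ and large $n$. If the faults are hidden, there is a unique equilibrium. If the same faults are revealed, then with high probability there is none, and in every profile some server can raise its payoff by almost a third or more.

**Contributions.** Let $\kappa$ and $\lambda$ be the rates of the known and hidden faults. For $\lambda=0$, we determine the probability that an equilibrium exists, up to an error that vanishes as $n\to\infty$ uniformly in $\kappa$ (Theorem 3.1). For $\lambda>0$, we give a sufficient condition for existence that holds for any set of known faults (Theorem 3.2). It involves a new constant $\alpha_1\approx0.71544$, which is best possible. We then find the sharp threshold for $\lambda$ in the ranges listed below (Theorem 3.3). All entries hold with high probability as $n\to\infty$.

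| Known rate | Equilibrium for $\lambda=0$ | Threshold for $\lambda>0$ |
|---|---|---|
| $\kappa\ll\sqrt n$ | yes | $\alpha_0n$ |
| $\sqrt n\ll\kappa\ll n$ | no | $\alpha_1n$ |
| $\kappa$ proportional to $n$ | no | an explicit multiple of $n$ |
| $\kappa=n^t$, $1<t<2$ | no | an explicit multiple of $\kappa/\ln n$ |
| $\kappa\gg n^2$ | yes | every $\lambda$ suffices |

In particular, revealing any fixed positive fraction of the faults, however small, raises the number of faults needed per server from $\alpha_0$ to more than $\alpha_1$ (Corollary 3.4). Finally, for $\lambda=0$ we show that a $4/3$-approximate equilibrium always exists, and we find the asymptotically best factor for $\sqrt n\ll\kappa=n^{t+o(1)}$ with $t<2$ (Theorem 5.1).

**Related Work.** Line faults were introduced by Avin, Cohen, Lotker and Peleg [1], who allowed a single fault. The Poisson model is from [4], and was extended to clients with random tolerance intervals in [5]. In all three papers the servers know only the distribution of the randomness. We use the description of equilibria on one segment from [4]. We are not aware of earlier work in which random line faults are revealed.

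Known faults turn the line into a disconnected network. Pálvölgyi [10] and Fournier and Scarsini [8] studied the fault-free game on a fixed network. By [8], an equilibrium exists once $n\ge3|E|+\sum_e\lceil5\ell_e/\ell_{\min}\rceil$, where the $\ell_e$ are the edge lengths. Their construction already yields the entry $\kappa\ll\sqrt n$, $\lambda=0$ of the table, and we borrow from these papers the idea of organizing an equilibrium around a common payoff level. Fournier and Scarsini also note that on a star, equilibria exist for small and large $n$ but not for intermediate $n$. Their sufficient condition gives neither the limiting probabilities nor the other entries of the table.

Approximate equilibria on networks were constructed by Fournier [7]. Boppana et al. [3] consider Voronoi games in which the locations available to each player are random. Our way of dividing servers among segments is a divisor method in the sense of apportionment theory [2].

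## 2 The Model

**The Game.** The known faults cut $[0,1]$ into $N$ *blocks*, of lengths $\ell_1\ge\dots\ge\ell_N>0$. We put $\ell_j=0$ for $j>N$. Each of the $n$ servers observes the blocks and chooses a point in one of them. Blocks are regarded as disjoint closed segments, so a server may stand on either side of a known fault.

Next, hidden faults are drawn from a Poisson process of rate $\lambda\ge0$. Each client goes to the nearest server that it can reach without crossing a fault of either kind, if there is one. Colocated servers share their clients equally. The *payoff* of a server is the expected mass of its clients, where the expectation is over the hidden faults. An *equilibrium* always means a pure Nash equilibrium.

As in [4], the servers in a block divide it into two *hinterlands*, at its ends, and *internal regions*, between consecutive occupied locations. When $\lambda=0$, a *half-market* is a hinterland or one half of an internal region.

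**Random Known Faults.** Unless we speak of an arbitrary set of blocks, the known faults form an independent Poisson process of rate $\kappa\ge0$. Let $Q(n,\kappa,\lambda)$ be the probability that the resulting game has an equilibrium. The model of [4] is the case $\kappa=0$.

Both rates may depend on $n$, and all limits are taken as $n\to\infty$. We write $f\ll g$ if $f/g\to0$, and "w.h.p." for "with probability tending to 1". We call $\Lambda=\Lambda(n)$ a *sharp threshold* if for every fixed $\varepsilon\in(0,1)$,
$$Q(n,\kappa,\lambda)\to\begin{cases}1,&\text{whenever }\lambda\ge(1+\varepsilon)\Lambda;\\0,&\text{whenever }0<\lambda\le(1-\varepsilon)\Lambda.\end{cases}$$

## 3 Main Results

**Known Faults Only.** Define
$$\Psi(z)=\frac52e^{-2z}-\frac32e^{-4z}-\frac67\left(e^{-7z/2}-e^{-14z/3}\right).$$
Note that $\Psi(0)=1$, and that $\Psi(z)\to0$ as $z\to\infty$.

**Theorem 3.1.** *As $n\to\infty$, uniformly in $\kappa>0$,*
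$$Q(n,\kappa,0)=\Psi(\kappa^2/n)+e^{-n^2/\kappa}+o(1).$$

**Known and Hidden Faults.** For $a\ge0$, define the strictly increasing functions
$$H(a)=a+\ln\frac2{1+a},\qquad r(a)=2-e^{-a}(2+a),\qquad q(a)=2-e^{-a}\left(\tfrac32+a\right).$$
In units of $1/\lambda$, these are the hinterland, the internal payoff and the peripheral payoff in the canonical profile of [4] with spacing $a$.

For $u\in(0,2)$, define $b=b(u)$ by $r(b)=u$. For $u>1/2$, define also $\beta=\beta(u)$ and $A=A(u)$ by
$$q(\beta)=u,\qquad H(A)=H(\beta)+\beta.$$
The constant $\alpha_0$ of [4] is the value of $b$ at which $A=b$. Our second constant comes from the equation
$$2H(A)+A=2H(b)+2b.\tag{1}$$
We show that it has a unique solution $u^*\approx0.67221$, and we set $\alpha_1=b(u^*)\approx0.71544$.

**Theorem 3.2.** *For every $n\ge1$ and an arbitrary set of $N$ blocks, an equilibrium exists whenever*
$$\lambda\ \ge\ \alpha_1(n-1)+2H(\alpha_1)N\ \approx\ 0.7154\,(n-1)+1.7378\,N.$$

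To state the sharp threshold, let
$$c_1(u)=-2\ln\left(1-\tfrac u2\right),\qquad c_2(u)=\begin{cases}-2\ln(1-u),&u\le\frac12;\\2H(\beta)+\beta,&u>\frac12,\end{cases}$$
$$c_k(u)=2H(b)+(k-1)b\quad(k\ge3),\qquad F_u(\theta)=\sum_{k\ge1}e^{-\theta c_k(u)}.$$
Let $W(u)=c_2(u)/c_1(u)$ for $u\le1/2$, and $W(u)=(2H(A)+A)/c_1(u)$ for $1/2<u\le u^*$. We show that $W$ increases continuously from $2$ to $W(u^*)\approx3.868$.

Put $R_t=\infty$ for $t\le1$, and $R_t=t/(t-1)$ for $t>1$. For $t<2$, let $u_t$ be the largest $u\le u^*$ with $W(u)\le R_t$. Thus $u_t=u^*$ for all $t$ up to approximately $1.349$.

**Theorem 3.3.**

*(a) If $\kappa\ll\sqrt n$, then $\alpha_0n$ is a sharp threshold.*

*(b) If $\kappa\gg\sqrt n$ and $\ln\kappa/\ln n\to t<2$, then the unique solution $\Lambda$ of*
$$\kappa\,F_{u_t}(\kappa/\Lambda)=n$$
*is a sharp threshold. Moreover, $\Lambda\sim\alpha_1n$ if $\kappa\ll n$, and $\Lambda\sim c_1(u_t)\,\kappa/\ln(\kappa/n)$ if $\kappa\gg n$.*

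*(c) If $\kappa\gg n^2$, then w.h.p. an equilibrium exists for every $\lambda>0$.*

By passing to subsequences, part (b) shows that $\alpha_1n$ is a sharp threshold whenever $\sqrt n\ll\kappa\ll n$. Hence the coefficient $\alpha_1$ in Theorem 3.2 cannot be lowered, whatever constant multiplies $N$.

**Corollary 3.4.** *Fix $p\in(0,1)$ and $\tau>0$. Let faults occur at total rate $\tau n$, and let each be revealed independently with probability $p$. Define*
$$\tau_{\min}(p)=\frac1{p\,F_{u^*}\big(p/(1-p)\big)}.$$
*W.h.p. an equilibrium exists if $\tau>\tau_{\min}(p)$, and does not exist if $\tau<\tau_{\min}(p)$. Moreover, $\tau_{\min}(p)>\alpha_1/(1-p)$, and $\tau_{\min}(p)\to\alpha_1$ as $p\to0$.*

For example, $\tau_{\min}(0.5)\approx2.89$ and $\tau_{\min}(0.9)\approx1770$, compared with $0.588$ when nothing is revealed.

## 4 Overview of the Analysis

The full proofs appear in Appendix B. They rely on the facts about block lengths collected in Appendix A.

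**Payoff Levels.** Blocks interact only through moves from one block to another. Consequently, a profile is an equilibrium exactly when each block is in equilibrium on its own, and there is a *level* $u$ such that every server earns at least $u$ while a newcomer would earn at most $u$.

**Forbidden Lengths.** At a given level, the lengths of blocks that can host exactly $k$ servers form an interval. These intervals may leave gaps. For $\lambda=0$, the forbidden lengths are $(2u,4u)\cup(4u,6u)$. For $\lambda>0$, the last gap to close is the one between two servers and three. A block in this gap attracts a third server if it has two, but has no stable arrangement of three in which all are paid enough. Equation (1) says that this gap has just closed.

**Random Blocks.** For large $\kappa$, the block lengths range from about $\kappa^{-2}$ to about $(\ln\kappa)/\kappa$, and away from the lower end they leave no gap of constant ratio. So an equilibrium can arise in three ways:

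1. The forbidden lengths, of order $1/n$, lie below the shortest blocks. This gives the scale $\kappa=\sqrt n$.
2. The forbidden lengths lie above the longest block. For $\lambda=0$ this means roughly $\ln\kappa\le2\ln(\kappa/n)$, which gives the scale $\kappa=n^2$.
3. Hidden faults are frequent enough that no length is forbidden. This gives the constant $\alpha_1$.

## 5 Approximate Equilibria

We next measure how far from stable the game is when all faults are known. For $\rho\ge1$, a profile is a *$\rho$-equilibrium* if no server can obtain more than $\rho$ times its payoff by moving. Let $\rho^*$ be the infimum of the values $\rho$ for which one exists.

**Theorem 5.1.** *Let $\lambda=0$.*

*(a) For every $n\ge1$ and an arbitrary set of blocks, there is a $4/3$-equilibrium.*

*(b) If $\kappa\gg\sqrt n$ and $\ln\kappa/\ln n\to t<2$, then in probability*
$$\rho^*\to\begin{cases}4/3,&t\le4/3;\\2t/(3t-2),&4/3<t<2.\end{cases}$$

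The profile in part (a) is simple: divide the servers among the blocks by Jefferson's method, and space them evenly within each block. Part (b) shows that for $\sqrt n\ll\kappa\le n^{4/3}$, random known faults are asymptotically as harmful as the worst possible ones.

## 6 Discussion

At linear fault rates, the stabilizing effect found in [4] is due to uncertainty. Hidden faults make payoffs strictly concave in location, and spread the servers apart. Known faults create many small markets, some of which have an unsuitable size at whichever payoff level prevails. Hidden faults can repair this, but the rate needed is then set by the passage from two servers to three.

Theorem 3.3 does not cover the two boundary ranges, where $\kappa$ is of order $\sqrt n$, or $\kappa=n^{2-o(1)}$ and $\kappa=O(n^2)$. There we have determined the limiting probability only for $\lambda=0$. It would also be interesting to study servers that know different subsets of the faults, since the game then no longer splits into blocks.

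## References

[1] C. Avin, A. Cohen, Z. Lotker and D. Peleg. Fault-tolerant Hotelling games. arXiv:1801.04669, 2018.

[2] M. L. Balinski and H. P. Young. *Fair Representation*. Yale University Press, 1982.

[3] M. Boppana, R. Hod, M. Mitzenmacher and T. Morgan. Voronoi choice games. arXiv:1604.07084, 2016.

[4] A. Cohen and D. Peleg. Hotelling games with multiple line faults. arXiv:1907.06602, 2019.

[5] A. Cohen and D. Peleg. Hotelling games with random tolerance intervals. arXiv:1909.11558, 2019.

[6] B. C. Eaton and R. G. Lipsey. The principle of minimum differentiation reconsidered. *Review of Economic Studies*, 42(1):27–49, 1975.

[7] G. Fournier. General distribution of consumers in pure Hotelling games. arXiv:1602.04851, 2016.

[8] G. Fournier and M. Scarsini. Location games on networks: existence and efficiency of equilibria. arXiv:1601.07414, 2016.

[9] H. Hotelling. Stability in competition. *Economic Journal*, 39(153):41–57, 1929.

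[10] D. Pálvölgyi. Hotelling on graphs. Manuscript, 2011.

[11] R. Pyke. Spacings. *Journal of the Royal Statistical Society B*, 27(3):395–449, 1965.

# Appendix

## A The Block Lengths

We use the standard representation of spacings [11]. Let $N-1$ be Poisson with mean $\kappa$, let $E_1,E_2,\dots$ be independent exponentials of mean 1, and let $T=E_1+\dots+E_N$. Then the block lengths are distributed as the numbers $E_1/T,\dots,E_N/T$ in decreasing order. If $\kappa\to\infty$, then $N/\kappa\to1$ and $T/\kappa\to1$ in probability.

Given $N$, each spacing is at most $x<1$ with probability $1-(1-x)^{N-1}\le Nx$. Hence
$$\Pr[\ell_N\le x]\le x\,\mathbb E[N^2]\le x(\kappa+2)^2.\tag{2}$$
In the four lemmas below we assume $\kappa\to\infty$.

**Lemma A.1.** *Fix $\sigma>1$, and let $y=y(n)$ satisfy $\kappa^2y\to\infty$. W.h.p., for every $x$ with $y\le x\le\ell_1$, the interval $(x/\sigma,x)$ contains a block length.*

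*Proof.* Condition on $N\in[\kappa/2,2\kappa]$, and let $z=\kappa y/2$. Call $j\le N$ *bad* if $E_j\ge z$ and none of $E_1,\dots,E_N$ lies in $(E_j/\sigma,E_j)$. The expected number of bad indices is at most
$$N\int_z^\infty e^{-x}\exp\left(-(N-1)(e^{-x/\sigma}-e^{-x})\right)dx.$$
For some $\eta=\eta(\sigma)>0$, the difference $e^{-x/\sigma}-e^{-x}$ is at least $\eta x$ on $[0,1]$, and at least $\eta e^{-x/\sigma}$ on $[1,\infty)$. The range $x\le1$ therefore contributes $O(e^{-\eta(N-1)z})=o(1)$. Substituting $w=e^{-x/\sigma}$, the range $x\ge1$ contributes at most
$$N\sigma\int_0^\infty w^{\sigma-1}e^{-\eta(N-1)w}\,dw=O(N^{1-\sigma}).$$

So w.h.p. no index is bad and $T\ge\kappa/2$. Given $x\in[y,\ell_1]$, let $\ell$ be the least block length that is at least $x$. Since $\ell T\ge z$, some block length lies in $(\ell/\sigma,\ell)$. By the choice of $\ell$, it lies in $(x/\sigma,x)$. ∎

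**Lemma A.2.** *If $m\to\infty$ and $m^2/\kappa\to z\in[0,\infty]$, then $\Pr[\ell_1\le2\ell_m]\to e^{-z}$.*

*Proof.* The event fails if $N<m$, so condition on a value $N\ge m$. Let $X$ be the $m$th largest of the $E_j$. Given $X$, the $m-1$ larger ones exceed it by independent exponentials. Also, $e^{-X}$ has the distribution $\mathrm{Beta}(m,N-m+1)$. Hence
$$\Pr[\ell_1\le2\ell_m\mid N]=\mathbb E\left[(1-e^{-X})^{m-1}\right]=\prod_{i=1}^{m-1}\left(1-\frac m{N+i}\right).$$
For $N\sim\kappa$ and $z<\infty$, this tends to $e^{-z}$. For $z=\infty$, it is at most $\exp(-m(m-1)/(N+m))\to0$. ∎

**Lemma A.3.** *If $\ln\kappa/\ln n\to t>0$, then $\ell_1/\ell_n$ and $\ell_1/\ell_{\lceil n/2\rceil}$ tend to $R_t$ in probability, where $\ell_1/0=\infty$.*

*Proof.* For fixed $x>0$, the number of $E_j$ exceeding $x\ln n$ is binomial with parameters $N$ and $n^{-x}$. W.h.p. it is $n^{t-x+o(1)}$ if $x<t$, and zero if $x>t$. So the largest $E_j$ is $(t+o(1))\ln n$. Those of ranks $n$ and $\lceil n/2\rceil$, taken to be zero if absent, are $(\max(t-1,0)+o(1))\ln n$. ∎

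**Lemma A.4.** *Let $0<c_1<c_2<\cdots$ be a fixed sequence that is eventually an arithmetic progression. Let $K(x)=|\{k:c_k\le x\}|$ and $F(\theta)=\sum_ke^{-\theta c_k}$, and define $\Lambda$ by $\kappa F(\kappa/\Lambda)=n$. For every fixed $\varepsilon\in(0,1)$, w.h.p.*
$$\sum_jK\big((1-\varepsilon)\Lambda\ell_j\big)<n<\sum_jK\big((1+\varepsilon)\Lambda\ell_j\big).$$

*Proof.* The function $F$ decreases strictly from $\infty$ to $0$, so $\Lambda$ is well defined. Moreover, $\theta F(\theta)$ has a positive limit as $\theta\to0$, and $F(\theta)\sim e^{-\theta c_1}$ as $\theta\to\infty$.

Let $\theta=\kappa/\Lambda$. For fixed positive $s\ne1$, let $Y=\sum_{j\le N}K(sE_j/\theta)$. Since $T/\kappa\to1$, it suffices to show that w.h.p. $Y>n$ if $s>1$, and $Y<n$ if $s<1$.

Given $N\sim\kappa$, the mean of $Y$ is $\mu=NF(\theta/s)\sim nF(\theta/s)/F(\theta)$. The ratio $F(\theta/s)/F(\theta)$ is continuous in $\theta$ and lies on the same side of 1 as $s$. It tends to $s$ as $\theta\to0$, and to $0$ or $\infty$ as $\theta\to\infty$. It is therefore bounded away from 1.

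Let $g=\min_k(c_{k+1}-c_k)$. Each summand $K$ of $Y$ satisfies
$$\mathbb E[K^2]\le2\sum_{k\ge1}\sum_{i\ge0}\Pr[K\ge k+i]\le\frac{2F(\theta/s)}{1-e^{-g\theta/s}}\le C\,F(\theta/s)\big(1+F(\theta/s)\big),$$
with $C$ independent of $\theta$. So $\mathrm{Var}[Y\mid N]\le C(\mu+\mu^2/N)$, and Chebyshev's inequality completes the proof. ∎

## B Analysis

### B.1 Payoff Levels

A placement of $k\ge0$ servers in a block *supports the level* $u>0$ if the following hold.

- (S1) It is an equilibrium of the $k$-server game on that block alone.
- (S2) Each of its servers earns at least $u$.
- (S3) A newcomer would earn at most $u$ at every point of the block.

We then also say that the block supports $u$ with $k$ servers.

**Lemma B.1.** *A profile is an equilibrium if and only if its placements in all the blocks support a common level. Moreover, in a $\rho$-equilibrium with least payoff $u$, a newcomer would earn at most $\rho u$ at every point.*

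*Proof.* Deleting a server never lowers the payoff of another. So a server that moves to a point earns at least what a newcomer would earn there. Applying this to the poorest server proves the second statement, and shows that $u>0$. Taking $\rho=1$, every equilibrium supports its least payoff as a level.

Conversely, (S1) excludes improving moves within a block, and (S2) and (S3) exclude improving moves between blocks. ∎

### B.2 One Block Without Hidden Faults

The next lemma recasts the equilibria of Eaton and Lipsey [6] in terms of levels.

**Lemma B.2.** *Let $\lambda=0$. A block of length $\ell$ supports $u$ with $k$ servers if and only if $\ell/u\in I_k$, where*
$$I_0=(0,1],\quad I_1=[1,2],\quad I_2=\{2\},\quad I_3=\emptyset,\quad I_k=\big[2\lceil k/2\rceil,\,2k-4\big]\ \ (k\ge4).$$

*Proof.* In an empty block a newcomer earns $\ell$. In an occupied block, the supremum of its payoff is the length of the largest half-market. This settles $k=0$ and $k=1$.

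Let $k\ge2$, and suppose $x_1\le\dots\le x_k$ supports $u$. By (S3), all half-markets are at most $u$. By (S2), a shared location therefore holds exactly two servers, and both its half-markets equal $u$. By (S1), both extreme locations are shared, since an isolated extreme server gains by approaching its neighbor. Hence $\ell=2u$ if $k=2$, and $k=3$ is impossible.

For $k\ge4$ we have $x_1=x_2=u$ and $x_{k-1}=x_k=\ell-u$. There are at most $k-3$ internal regions, each of length at most $2u$, so $\ell\le(2k-4)u$. For $1<i<k$, server $i$ earns $(x_{i+1}-x_{i-1})/2$, whether or not it is isolated. Thus $x_{i+1}-x_{i-1}\ge2u$, and
$$\ell\ge2u+2u\lfloor(k-1)/2\rfloor=2\lceil k/2\rceil u.$$

Conversely, for $k=2$ place both servers at the center. For $k\ge4$, take hinterlands of length $u$, and choose the distances $g_i=x_{i+1}-x_i$ as follows. Let $g_1=g_{k-1}=0$. Let $g_i=2u$ for $i=k-2$ and for all even $i<k-2$. Let the remaining $g_i$ be arbitrary in $[0,2u]$. These choices realize every length in $uI_k$.

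In this placement every server earns at least $u$, and every half-market is at most $u$. If any one server is removed, no half-market of the remaining servers exceeds its payoff. So (S1)–(S3) hold. ∎

The union of the sets $I_k$ is $(0,2]\cup\{4\}\cup[6,\infty)$. Call $u$ *admissible* for a set of lengths if none of them lies in $(2u,6u)\setminus\{4u\}$.

**Corollary B.3.** *Let $\lambda=0$. The level $u$ of any equilibrium is admissible and satisfies $1/(2n+N)\le u\le1/n$. Conversely, an equilibrium exists if some admissible $u$ satisfies*
$$\frac1{2u}+3N\le n\le\frac1u-2N.$$

*Proof.* For $\omega>2$, we have $\omega\in I_k$ if and only if $\omega/2+2\le k\le2\lfloor\omega/2\rfloor$. It follows that for every $\omega\in\bigcup_kI_k$, the set $\{k:\omega\in I_k\}$ consists of consecutive integers in $[(\omega-1)/2,\omega]$. Its minimum is at most $\omega/2+3$, and its maximum is at least $\omega-2$. Now sum over the values $\omega=\ell_j/u$, whose total is $1/u$, and apply Lemma B.1. ∎

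### B.3 Existence With Known Faults Only

*Proof of Theorem 3.1.* It suffices to consider sequences along which $\kappa^2/n$ and $n^2/\kappa$ converge in $[0,\infty]$. Let $z=\lim\kappa^2/n$. Note that $e^{-n^2/\kappa}\to0$ when $z<\infty$.

*Case 1: $z=0$.* W.h.p. $N=o(n)$ and, by (2), all blocks are longer than $6/n$. Corollary B.3 applies with $u=3/(4n)$. So $Q\to1=\Psi(0)$.

*Case 2: $0<z<\infty$.* Consider the points $nE_j/\kappa$ for $j\le N$. They differ from the rescaled block lengths $nE_j/T$ by a common factor tending to 1. Fix a small $\delta>0$. Since $N=o(n)$, Corollary B.3 gives two implications w.h.p. If some $v\in[\frac12+\delta,1-\delta]$ is admissible for these points, then an equilibrium exists. If an equilibrium exists, then some $v\in[\frac12-\delta,1+\delta]$ is admissible for them.

Only the points in $[0,7]$ matter. The first $N-1$ points form a Poisson process of intensity $(\kappa^2/n)e^{-\kappa x/n}$, and the last one exceeds 7 w.h.p. So on $[0,7]$ the points converge in total variation to a Poisson process $\Pi$ of rate $z$.

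Admissibility of $v$ for $\Pi$ can change only at the values $x/2$, $x/4$ and $x/6$ for $x\in\Pi$. Almost surely these differ from $\frac12$ and $1$. Letting $\delta\to0$, we get $Q\to\Pr[B_1\cup B_2]$, where

- $B_1$ is the event that $\Pi\cap(2v,6v)=\emptyset$ for some $v\in[\frac12,1]$;
- $B_2$ is the event that some $y\in\Pi\cap[2,4]$ is the only point of $\Pi$ in $(y/2,3y/2)$.

Let $X$ be the largest element of $\{1\}\cup(\Pi\cap[1,2])$. Then $B_1$ holds exactly when $\Pi$ misses $(2,3X)$. Therefore
$$\Pr[B_1]=e^{-2z}+\int_1^2ze^{-z(2-x)}e^{-z(3x-2)}\,dx=\tfrac32e^{-2z}-\tfrac12e^{-4z}.$$
The point $y$ in $B_2$ can only be the first point of $\Pi$ after 2. So
$$\Pr[B_2]=\int_2^4ze^{-zy}\,dy=e^{-2z}-e^{-4z}.$$
When $B_2$ holds, $B_1$ holds exactly when $3X\le y$. This means that $y\ge3$ and that $y$ is the only point in $(y/3,3y/2)$. Hence
$$\Pr[B_1\cap B_2]=\int_3^4ze^{-7zy/6}\,dy=\tfrac67\left(e^{-7z/2}-e^{-14z/3}\right),$$
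and $\Pr[B_1\cup B_2]=\Psi(z)$.

*Case 3: $z=\infty$.* We claim that w.h.p. an equilibrium exists if and only if $\ell_1\le2\ell_{n-1}$. By Lemma A.2, this gives $Q=e^{-n^2/\kappa}+o(1)$, as required.

Apply Lemma A.1 with $\sigma=2$ and $y=1/(2n+2\kappa)$, and assume that its conclusion holds and that $N\le2\kappa$. An equilibrium has level $u\ge y$, and no block length lies in $(2u,4u)$. Hence $\ell_1<4u$, and so $\ell_1\le2u$. Almost surely the lengths are distinct. By Lemma B.2, at most one block then holds two servers, and none holds more. Thus at least $n-1$ blocks are occupied, and $\ell_{n-1}\ge u\ge\ell_1/2$.

Conversely, let $\ell_1\le2\ell_{n-1}$. If $\ell_1\le2\ell_n$, put one server at the center of each of the $n$ longest blocks, and take $u=\ell_n$. Otherwise, put two servers at the center of the longest block and one at the center of each of the next $n-2$, and take $u=\ell_1/2$. In both cases every block supports $u$. ∎

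### B.4 One Block With Hidden Faults

Let $\lambda>0$. We multiply all lengths and payoffs by $\lambda$, so that the hidden rate is 1 and the blocks have lengths $L_j=\lambda\ell_j$. All payoffs are then less than 2, so levels lie in $(0,2)$. Put $h(x)=1-e^{-x}$. We use the following results of [4, Theorems 3.1 and 3.2, and Appendix B].

- (F1) The best payoff available to a server entering an empty block of length $L$ is $2h(L/2)$, attained only at the center. In an internal region of length $x$ it is $r(x/2)$, attained at the midpoint.
- (F2) In a hinterland of length $s$, the supremum of the payoff is $P(s)$. Here $P(s)=h(s)$ for $s\le\ln2$, and $P(H(a)+a)=q(a)$ for $a>0$. The latter value is attained at distance $H(a)$ from the end of the block.
- (F3) For $k=2$ and $L\le2\ln2$, the unique equilibrium has both servers at the center. In all other cases with $k\ge2$, any equilibrium is *canonical*: the servers have a common spacing $a>0$ and hinterlands $H(a)$, so $L=2H(a)+(k-1)a$. The two extreme servers then earn $q(a)$, and the others earn $r(a)<q(a)$.

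The function $P$ is continuous and strictly increasing, with $P(\ln2)=1/2$. Let $s=P^{-1}(u)$, so that $s=H(A)$ when $u>1/2$. Define $c_0=0$, $d_0=c_1$ and $d_1=2s$. For $u\le1/2$, let $d_2=c_2$. For $u>1/2$, let
$$\bar a=\min(A,2b),\qquad d_k=2H(\bar a)+(k-1)\bar a\quad(k\ge2).$$

**Lemma B.4.** *No block supports a level $u\le1/2$ with $k\ge3$ servers. In all other cases, a block of length $L$ supports $u$ with $k$ servers if and only if $c_k(u)\le L\le d_k(u)$.*

*Proof.* Joining an occupied location yields at most the average of the limiting payoffs immediately to its left and right. So such moves need not be considered separately.

For $k=0$ the condition is $2h(L/2)\le u$. For $k=1$ the server stands at the center, and the condition is $P(L/2)\le u\le2h(L/2)$. Two servers at the center of a block with $L\le2\ln2$ support $u$ exactly when $u=h(L/2)$, that is, when $u\le1/2$ and $L=c_2$.

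It remains to consider canonical placements. Condition (S3) reads $P(H(a))\le u$ and $r(a/2)\le u$. This is equivalent to $u>1/2$ and $a\le\bar a$. Condition (S2) reads $a\ge\beta$ for $k=2$, and $a\ge b$ for $k\ge3$.

These two conditions imply (S1). Indeed, each server stands at the best point of the region that its removal would create, and it earns at most $u$ in any other region. Since $2H(a)+(k-1)a$ increases with $a$, the lemma follows. ∎

**Observation B.5.** *For $k\ge1$, the function $c_k(u)$ is continuous and strictly increasing, and tends to infinity as $u\to2$. For every $u$,*
$$c_1<c_2<c_3<\cdots,\qquad c_2\le d_1,\qquad c_k\le2H(b)+(k-1)b\quad(k\ge1).$$

*Proof.* The first statement is clear from the definitions. We have $r(a)<q(a)<2h(H(a))=2-e^{-a}(1+a)$ for all $a\ge0$. Since $2h(c_1/2)=u$, this gives $c_1<2H(b)$.

For $u>1/2$, it also gives $\beta<b$ and $c_1<2H(\beta)<c_2$, while $d_1=c_2+\beta$. For $u\le1/2$, we have $c_1<c_2=d_1\le2\ln2<2H(b)$. The stated inequalities follow. ∎

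**Lemma B.6.**

*(i) The difference $A-b$ is strictly increasing in $u\in(1/2,2)$. In particular, $A\ge b$ if and only if $b\ge\alpha_0$.*

*(ii) Equation (1) has a unique solution $u^*\in(1/2,2)$. If $u\ge u^*$, then $c_{k+1}\le d_k$ for all $k\ge0$.*

*(iii) If $u<u^*$, then $d_2<c_3$, and no block of length in $(d_2,c_3)$ supports $u$. Also, $\bar a=A$ for $1/2<u\le u^*$.*

*(iv) On $(0,u^*]$ we have $W=d_2/c_1$. This function is continuous and strictly increasing, and tends to 2 as $u\to0$.*

*Proof.* Let $u>1/2$. Differentiating the identity in (F2) gives $P'(s)=e^{-\beta}(1+\beta)/2\le1/2$. We also have $r'(b)=e^{-b}(1+b)$ and $e^{-b}(2+b)=e^{-\beta}(\frac32+\beta)$. Hence
$$\frac{ds}{db}=\frac{2(1+b)(\frac32+\beta)}{(2+b)(1+\beta)}>\frac{2(1+b)}{2+b}>1,\qquad\frac{dA}{ds}=1+\frac1A>1.$$
This proves (i).

Let $G=2s+A-2H(b)-2b$ be the difference between the two sides of (1). Then
$$\frac{dG}{db}>\frac{6(1+b)}{2+b}-\frac{2b}{1+b}-2=\frac{2(1+b+b^2)}{(1+b)(2+b)}\ge\frac23.$$
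As $u\downarrow1/2$ we have $A\to0$ and $s\to\ln2$, so $G$ starts out negative. Therefore $G$ has a unique zero $u^*$.

If $A\ge2b$, then both $G$ and $d_2-c_3$ are positive. Otherwise $d_2-c_3=G$. So $d_2-c_3$ always has the sign of $G$, and $\bar a=A$ when $u\le u^*$. For $u\ge u^*$, the inequality $d_2\ge c_3$ forces $\bar a>b$. Then for $k\ge2$,
$$d_k-c_{k+1}=d_2-c_3+(k-2)(\bar a-b)\ge0.$$
Together with $c_1=d_0$ and $c_2\le d_1$, this proves (ii).

For $1/2<u<u^*$ we have $d_0<d_1<2s+A=d_2<c_3$. For $u\le1/2$ we have $d_0<d_1=d_2\le2\ln2<c_3$. Lemma B.4 now gives (iii).

The identity $W=d_2/c_1$ follows from (iii), and the two formulas for $d_2$ agree in the limit at $u=1/2$. On $(0,1/2]$, both $d_2$ and $c_1$ tend to 0 as $u\to0$, and $d_2'/c_1'=(2-u)/(1-u)$ increases strictly from 2. By the monotone form of l'Hôpital's rule, so does $W$.

For the remaining range we use crude numerical bounds. At $u^*$,
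$$\beta\approx0.3096,\quad A\approx1.0835,\quad c_1\approx0.8193,\quad c_2\approx1.7756,\quad c_3=d_2\approx3.1687.\tag{3}$$
On $(1/2,u^*]$ we thus have $A<1.1$ and $u<0.68$. Hence
$$\frac{d_2'}{c_1'}=\frac{(3+1/A)(1-u/2)}{P'(s)}>2\cdot3.9\cdot0.66>5.$$
So $d_2-5c_1$ is increasing there. It is negative at $u^*$, and hence throughout. Thus $d_2/c_1<5<d_2'/c_1'$, which gives $W'>0$ and proves (iv). ∎

### B.5 Existence With Known and Hidden Faults

Let $Z(u)$ be the number of pairs $(j,k)$ with $k\ge1$ and $c_k(u)\le L_j$. It is non-increasing in $u$. By Lemma B.4, an equilibrium of level $u$ requires $Z(u)\ge n$. By the last inequality of Observation B.5,
$$Z(u)>\sum_{j\le N}\frac{L_j-2H(b)}b=\frac{\lambda-2H(b)N}b.\tag{4}$$

**Lemma B.7.** *Suppose that $Z(u')\ge n$. Then there is a largest $u\ge u'$ with $Z(u)\ge n$. An equilibrium exists if this $u$ satisfies one of the following conditions.*

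1. *$u\ge u^*$.*
2. *$u<u^*$ and $\ell_1\le W(u)\ell_n$.*
3. *$u<u^*$, $b(u')>\alpha_0$, and $L_N>C$, for a constant $C$ depending only on $u'$.*

*Proof.* The largest $u$ exists by Observation B.5. Fewer than $n$ pairs satisfy $c_k(u)<L_j$, since otherwise $u$ could be increased. So we may choose integers $k_j\ge0$ with sum $n$ such that
$$c_{k_j}(u)\le L_j\le c_{k_j+1}(u)\quad\text{for all }j.$$
By Lemmas B.1 and B.4, it is enough to check that $L_j\le d_{k_j}(u)$ for all $j$. This is automatic when $k_j\le1$.

Under the first condition, it follows from Lemma B.6(ii).

Under the second, fewer than $n$ blocks are longer than $c_1$, so $L_n\le c_1$. Hence $L_1\le d_2<c_3$, and all $k_j$ are at most 2.

Under the third, Lemma B.6(i) gives $A-b\ge\delta$ for some $\delta=\delta(u')>0$. Since $\bar a=A$ and $b<\alpha_1$, for $k\ge2$ we have
$$d_k-c_{k+1}=2H(A)-2H(b)+(k-1)(A-b)-b\ge(k-1)\delta-\alpha_1.$$
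This is nonnegative for all $k\ge k_0$, where $k_0\ge2$ depends only on $u'$. Taking $C=c_{k_0}(u^*)$ ensures that $k_j\ge k_0$ for all $j$. ∎

*Proof of Theorem 3.2.* By (4), $Z(u^*)>n-1$. So the first condition of Lemma B.7 holds. ∎

*Proof of Theorem 3.3.* (a) Let $\lambda\ge(1+\varepsilon)\alpha_0n$, and put $u'=r((1+\varepsilon/2)\alpha_0)$. W.h.p. $Z(u')\ge n$ by (4), and $L_N>C$ by (2). So the first or the third condition of Lemma B.7 holds.

Now let $0<\lambda\le(1-\varepsilon)\alpha_0n$. W.h.p. $2N<\varepsilon n$, so in any equilibrium some block holds at least three servers. By Lemma B.4, $b\le\bar a\le A$, and therefore $b\ge\alpha_0$. Block $j$ then holds at most $2+L_j/\alpha_0$ servers. Summing gives $n\le2N+\lambda/\alpha_0<n$, a contradiction.

(b) By the formulas for $c_k$, there is a small $\delta>0$ such that $|c_k(u_t\pm\delta)/c_k(u_t)-1|\le\varepsilon/4$ for all $k\ge1$. Apply Lemma A.4 to the sequence $c_k(u_t)$, with $\varepsilon/2$ in place of $\varepsilon$. It shows that w.h.p.
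$$Z(u_t+\delta)\ge n\ \text{ if }\lambda\ge(1+\varepsilon)\Lambda,\qquad Z(u_t-\delta)<n\ \text{ if }\lambda\le(1-\varepsilon)\Lambda.$$

First let $\lambda\ge(1+\varepsilon)\Lambda$, and let $u\ge u_t+\delta$ be the level given by Lemma B.7. If $u\ge u^*$, we are done. Otherwise $W(u)\ge W(u_t+\delta)>R_t$. By Lemma A.3, the second condition of Lemma B.7 then holds w.h.p.

Next let $0<\lambda\le(1-\varepsilon)\Lambda$. W.h.p. any equilibrium has level $u<u_t-\delta$. On $(0,u_t-\delta]$, the ratio $c_3/d_2$ is continuous, exceeds 1, and tends to infinity as $u\to0$. So it is at least a constant $\sigma>1$ there.

Since $\theta F_{u_t}(\theta)$ is bounded away from zero for $\theta\le1$, we have $\Lambda=O(n+\kappa)$. Hence $\kappa^2/\Lambda\to\infty$, and Lemma A.1 applies with $y=1/\Lambda$. Assume its conclusion, and consider an equilibrium of level $u<u_t-\delta$.

We have $c_3/\lambda\ge y$, because $c_3>2\ln2>1$. If $L_1\ge c_3$, then some $L_j$ lies in $(c_3/\sigma,c_3)\subseteq(d_2,c_3)$, contrary to Lemma B.6(iii). So $L_1<c_3$, and by the same lemma $L_1\le d_2$. No block holds more than two servers, so $L_{\lceil n/2\rceil}\ge c_1$. Thus
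$$\ell_1/\ell_{\lceil n/2\rceil}\le W(u)\le W(u_t-\delta)<R_t.$$
By Lemma A.3, this event has probability tending to zero.

For the asymptotics, put $\theta=\kappa/\Lambda$. If $\kappa\ll n$, then $u_t=u^*$ and $\theta\to0$, so $n/\kappa=F_{u^*}(\theta)\sim1/(\alpha_1\theta)$. If $\kappa\gg n$, then $\theta\to\infty$, so $\ln(\kappa/n)\sim\theta c_1(u_t)$.

(c) By Lemma A.2, w.h.p. $\ell_1\le2\ell_n$. Then for any $\lambda>0$ we have $Z(u')\ge n$ for small $u'$, since $c_1(u')\to0$. As $W>2$, the first or the second condition of Lemma B.7 holds. ∎

*Proof of Corollary 3.4.* The revealed and unrevealed faults form independent Poisson processes, of rates $\kappa=p\tau n$ and $\lambda=(1-p)\tau n$. Theorem 3.3(b) applies with $t=1$, and $\lambda/\Lambda$ does not depend on $n$. This ratio is greater or less than 1 according as $\kappa F_{u^*}(\kappa/\lambda)$ is greater or less than $n$. This gives the threshold $\tau_{\min}(p)$.

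By (3), $c_k(u^*)>k\alpha_1$ for $k\le3$, and hence for all $k$. So $F_{u^*}(\theta)<1/(\alpha_1\theta)$, and the two sides are asymptotic as $\theta\to0$. The remaining statements follow. ∎

### B.6 Approximate Equilibria

We return to $\lambda=0$ and to the original units. Recall that in an occupied block, the supremum of a newcomer's payoff is the length of the largest half-market.

*Proof of Theorem 5.1.* (a) Let $u$ be the $n$th largest of the numbers $\ell_j/k$, for $j\le N$ and $k\ge1$, counted with multiplicity. There are integers $k_j\ge0$ with sum $n$ such that $k_ju\le\ell_j\le(k_j+1)u$. In block $j$, place $k_j$ servers so as to divide it into equal parts, of length $g=\ell_j/(k_j+1)\le u$.

A move to another block yields at most $u$. Each server earns at least $u$ if $k_j\le2$, and at least $g\ge3u/4$ if $k_j\ge3$. Within its own block, a lone server or an internal server cannot gain. An extreme server earns $3g/2$, and can obtain at most $2g$. So the profile is a $4/3$-equilibrium.

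(b) The claimed limit is $\min\big(4/3,\,2R_t/(R_t+2)\big)$, where the second term is read as 2 if $R_t=\infty$.

*Upper bound.* By (a), we may assume $t>4/3$. By Lemma A.3, $R=\ell_1/\ell_n$ tends to $R_t\in(2,4)$. Assume $2\le R\le4$, and put $\rho=2R/(R+2)$.

Let $u\ge\ell_n$ be the $n$th largest of the numbers $\ell_j$ and $\ell_j/2$. We can divide the $n$ servers so that empty blocks have length at most $u$, blocks with one server have length in $[u,2u]$, and all other blocks have two servers and length in $[2u,Ru]$.

Place lone servers at the centers of their blocks. In a block of length $\ell$ with two servers, use hinterlands of length $x=2\ell/(R+2)\in[\ell/3,\ell/2]$. Each of the two earns $\ell/2\ge u$, and can obtain at most $\ell-x=\rho\ell/2$ within the block. All half-markets in this block are at most $x\le\rho u$. So the profile is a $\rho$-equilibrium.

*Lower bound.* Fix $\rho\ge1$ below the claimed limit, and let $\mu=2\rho/(2-\rho)$. Then $\mu<\min(4,R_t)$. Consider a $\rho$-equilibrium with least payoff $u$. By Lemma B.1, all half-markets and all empty blocks have length at most $\rho u$. In particular, $1\le\rho u(2n+N)$.

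Take a block of length $\ell<4u$. It holds $k\le3$ servers, at points $x_1\le\dots\le x_k$. We show that $k\le2$ and $\ell\le\mu u$.

- If $k=3$, the outer servers can obtain arbitrarily close to $x_2$ and $\ell-x_2$, and together they earn at most $\ell-u$. So $\ell\le\rho(\ell-u)<\frac43\cdot\frac34\ell$, which is impossible.
- If $k=2$, the servers can obtain arbitrarily close to $x_2$ and $\ell-x_1$, and together they earn $\ell$. So $\ell+x_2-x_1\le\rho\ell$. Since $x_2-x_1\ge\ell-2\rho u$, we get $\ell\le\mu u$.
- If $k\le1$, then $\ell\le2\rho u\le\mu u$.

Thus no block length lies in $(\mu u,4u)$. Apply Lemma A.1 with $\sigma=4/\mu$ and $y=1/(3n+3\kappa)$, noting that $u\ge y$ when $N\le2\kappa$. W.h.p., every $\rho$-equilibrium then has $\ell_1<4u$. So $\ell_1\le\mu u$, no block holds more than two servers, and $\ell_{\lceil n/2\rceil}\ge u$. Hence $\ell_1/\ell_{\lceil n/2\rceil}\le\mu<R_t$. By Lemma A.3, this event has probability tending to zero. ∎
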